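# Reassigning Target Rows Can Only Narrow On-Policy Bootstrap Evaluation of Episode Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reassigning regression targets among the members of a bootstrap ensemble has been observed to reduce its spread. We ask whether the reduction is forced and where the missing uncertainty goes. For undiscounted tabular evaluation of on-policy episode outcomes with Bayesian bootstrap weights, we prove that whole-row reassignment lowers the law of the value estimate in convex order. The result holds on every such dataset, whatever its cycles and visit counts. It covers every fixed permutation at every ensemble size, and fresh permutations in the large-ensemble limit. In that limit, the missing variance equals an explicit sum of covariances between a member's estimate and its target row. With running rewards, discounting, or unbalanced transition counts, reassignment can instead increase variance by an arbitrarily large factor. The ordering follows from an inequality for random walks in Dirichlet environments with several sources, which we derive from a one-sided form of Lukacs's theorem.

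## 1 Introduction

Bootstrapped fitted evaluation reports the disagreement among value functions fitted to resampled data (Hao et al., 2021). Ordinarily each member fits the row of regression targets that it computed itself. Anonymous (2026) calls this *own-row* assignment and compares it with *whole-row* reassignment, which permutes intact rows among members, and *coordinatewise* reassignment, which permutes each target separately. Both changes reduced spread on all 105 datasets in that study. Its theory proves the direction of the whole-row effect for a scalar recursion with an additive random intercept.

Whether own-row assignment must be wider is less clear once transition probabilities are resampled and states recur. An own-row value is then a rational function of the bootstrap weights, whereas a value built from fresh resamples is affine in each of its transition distributions. The two need not have the same mean, so averaging arguments do not compare them. Linearization requires frequent visits to the relevant states and says nothing about a given small dataset.

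We show that an exact comparison follows from a counting property of complete on-policy episodes: every intermediate state is entered as often as it is left. Permuting targets preserves this balance. It turns the ensemble into one network with a separate source for each member, and we prove that additional sources can only make the exit distribution from a given source less variable than its Dirichlet benchmark.

Our contributions are as follows:

1. We prove that own-row assignment dominates whole-row and coordinatewise reassignment in convex order when rewards are episode outcomes (Theorem 3.1). The underlying inequality holds on any finite Dirichlet network with nonnegative divergence (Theorem A.3).
2. We account exactly for the lost uncertainty (Theorems 3.2 and 3.3). For arbitrary rewards, we also determine the fraction of each state's variance contribution that survives, to within the reciprocal of its visit count.
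3. We show that the ordering can fail by an unbounded factor when any of three assumptions is removed (Section 4).

## 2 Related Work

**Target assignment.** Ghasemipour et al. (2022) compare shared and member-specific targets. Anonymous (2026) isolates assignment, derives the population recursions used here, and computes moments conditional on a bank of affine fits. Those formulas do not order the rules in general.

**Unrolled models.** Bellman equations for posterior variance or for the posterior value distribution assume an acyclic model and handle cycles by unrolling it in time (O'Donoghue et al., 2018; Luis et al., 2024). With independent copies of each transition distribution, the unrolled model is the whole-row population recursion. In our setting, Theorems 3.1 and 3.3 give the sign and size of the unrolling error.

**Dirichlet environments.** We use the time-reversal lemma of Sabot (2011); see also Sabot & Tournier (2011). The exact own-row law below is a direct consequence of that lemma. With several sources, the lemma identifies the law of their pooled output, and our contribution is to bound each source separately. The gamma invariance used in Theorem 3.3 goes back to Chamayou & Letac (1994), and the transform in that theorem is that of Cifarelli & Regazzini (1990).

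**Convex order and positive dependence.** Letac & Piccioni (2018) prove that Dirichlet means decrease in convex order as concentration grows. Lemma A.1 extends the scalar, finitely supported case to random probability vectors that need not be Dirichlet. Our comparison of coordinatewise with whole-row reassignment follows Denuit et al. (2001) and parallels comparisons of lattice and tree polymers (Nguyen, 2016). The counting step in Lemma A.2 comes from work on grid orientations and uneven ham-sandwich cuts (Gärtner et al., 2008; Steiger & Zhao, 2010; Borzechowski et al., 2026). We know of no earlier convex ordering between a static Dirichlet environment with cycles and its time-refreshed counterpart.

## 3 Assignment and Convex Order in On-Policy Fitting

We define the rules, solve a one-state example, and then state the general ordering and the identities that accompany it.

### 3.1 Balanced data and assignment rules

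Fix $N$ finite episodes that start at a state $o$ and end at a terminal state $\partial$. Each logged transition $e$ has a source $e^-$, a successor $e^+$, and a reward $r_e$. Repeated transitions count separately. If $n_x$ transitions leave a visited nonterminal state $x$ and $m_x$ enter it, then

$$n_x-m_x=N\,\mathbf 1\{x=o\}. \tag{1}$$

We assume nothing about how the episodes were generated, so states may be cells of an arbitrary aggregation. Different initial states can be handled by prepending a dummy start, which resamples them too.

Member $b\in\{1,\dots,M\}$ draws independent $\mathrm{Exp}(1)$ weights $w^{(b)}_e$, one per transition (Rubin, 1981). Let $\omega^{(b)}_e$ be these weights normalized over the transitions leaving each state. Exact weighted least squares gives

$$V^{(b)}_{t+1}(x)=\sum_{e:\,e^-=x}\omega_e^{(b)}\Big(r_e+V_t^{(\sigma_{t,e}(b))}(e^+)\Big),\qquad V_0^{(b)}=0,\quad V_t^{(b)}(\partial)=0, \tag{2}$$

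where the permutations $\sigma_{t,e}$ specify the assignment. A member's estimate is its value at $o$ as $t\to\infty$. Throughout, the dataset is fixed and expectations average over the weights.

*Own-row* assignment uses identity permutations and gives an estimate $\theta^{\rm own}$. A *fixed assignment* uses deterministic permutations $\sigma_e$ at every update and gives estimates $\theta_1,\dots,\theta_M$. It is *commuting* if the $\sigma_e$ commute with one another. Every fixed whole-row permutation, such as an off-by-one member index, is commuting.

For fresh uniform permutations we use the population recursions of Anonymous (2026), which take $M\to\infty$ before $t\to\infty$. Under *whole-row* reassignment, each update applies fresh weights to an independent incoming value function. Under *coordinatewise* reassignment, each transition also reads from its own independent copy of that function. We write $\theta^{\rm whole}$ and $\theta^{\rm coord}$ for the limits in law. Appendix A.4 shows that all these limits exist.

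Rewards are *outcome rewards* if they vanish except on the last transition of each episode $j$, where they equal $g_j\in\mathbb R$. Put

$$\bar g=\frac1N\sum_jg_j,\qquad s^2=\frac1N\sum_j(g_j-\bar g)^2,\qquad B_a=\sum_jD_jg_j,\quad D\sim\mathrm{Dir}\Big(\frac aN,\dots,\frac aN\Big).$$

Thus $B_N$ is the Bayesian bootstrap of the average outcome, and $\mathrm{Var}(B_a)=s^2/(a+1)$.

### 3.2 One state shows where the variance goes

Suppose $o$ is the only nonterminal state, with $N$ exits and $n-N$ self-loops. With outcome rewards, a fit maps $v$ to $qU+(1-q)v$, where $q\sim\mathrm{Beta}(N,n-N)$ and $U\overset d=B_N$ are independent. Own-row fitting converges to $U$. Whole-row fitting converges to a random average of independent copies of $U$, and its stationarity equation gives

$$\mathrm{Var}(\theta^{\rm whole})=\frac{\mathbb Eq^2}{2\mathbb Eq-\mathbb Eq^2}\,\mathrm{Var}(U)=\frac{s^2}{N+1+2(n-N)}.$$

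The average is less variable than one copy. The extra term in the denominator counts each of the $n-N$ nonterminal targets twice. Both observations extend to arbitrary datasets, although the representation as an average does not.

### 3.3 Reassignment narrows the whole law

Write $X\le_{\rm cx}Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every convex $\varphi$. This order implies equal means and ordered variances. It also moves every upper and lower tail average of $X$ toward the mean.

**Theorem 3.1 (Convex ordering of assignment rules).** *For every dataset of Section 3.1 with outcome rewards, $\theta^{\rm own}\overset d=B_N$, and the following hold.*

*(a) For every $M$, every commuting fixed assignment, and every member $b$,*

$$\theta_b\le_{\rm cx}\theta^{\rm own}.$$

*Moreover, $\mathbb E\min_b\theta_b$ is at least its own-row value, and $\mathbb E\max_b\theta_b$ is at most its own-row value.*

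*(b) The population laws satisfy*

$$\theta^{\rm coord}\le_{\rm cx}\theta^{\rm whole}\le_{\rm cx}B_{n_o}\le_{\rm cx}\theta^{\rm own}.$$

See Appendix A.4 for the proof. The middle term says that a whole-row ensemble is at least as confident as if every visit to the start state had been a new episode.

The proof sends a gamma-distributed mass from one member's start state through the ensemble's network. Time reversal shows that the masses arriving at the exits are positively dependent. If they were independent, Lukacs's theorem (Lukacs, 1955) would make their proportions Dirichlet. We show that positive dependence makes the proportions less variable than that Dirichlet law.

### 3.4 Exact identities for the missing uncertainty

In a finite ensemble, lost spread reappears as Monte Carlo error. Let $\bar\theta=M^{-1}\sum_b\theta_b$, $S=\mathrm{Var}(\bar\theta)$, and $C=\mathbb E[M^{-1}\sum_b(\theta_b-\bar\theta)^2]$.

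**Theorem 3.2 (Conservation in a finite ensemble).** *With outcome rewards, every fixed assignment satisfies $\mathbb E\bar\theta=\bar g$ and*

$$(NM+1)\,S+C=s^2. \tag{3}$$

*Among commuting fixed assignments, own-row assignment maximizes $C$ and minimizes $S$.*

In the population, lost spread remains in the target rows. Let $\hat P$ be the empirical transition matrix on nonterminal states, $\hat V$ the unweighted fitted value function, and $\delta_e=r_e+\hat V(e^+)-\hat V(e^-)$ the residual of transition $e$. Define

$$p_t(x)=\hat P^t(o,x),\qquad c_x=\frac{\sum_tp_t(x)^2}{\big(\sum_tp_t(x)\big)^2}.$$

Here $c_x$ is the probability that two visits to $x$, drawn independently from the empirical chain's occupation measure, have the same time index.

**Theorem 3.3 (Uncertainty retained in target rows).** *Let rewards be arbitrary. Let $V$ have the limiting whole-row law, with estimate $\theta=V(o)$ and supplied targets $y_e=r_e+V(e^+)$.*

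*(a) We have $\mathbb EV=\hat V$, every $\mathrm{Cov}(\theta,y_e)$ is nonnegative, and*

$$\mathrm{Var}(\theta)+\frac2{N+1}\sum_e\mathrm{Cov}(\theta,y_e)=\frac1{N(N+1)}\sum_e\delta_e^2. \tag{4}$$

*(b) There are numbers $\rho_x$, independent of the rewards, such that*

$$\mathrm{Var}(\theta)=\frac1{N(N+1)}\sum_e\rho_{e^-}\delta_e^2,\qquad \frac{n_xc_x}{n_x+1}\le\rho_x\le\frac{n_xc_x+1}{n_x+1}. \tag{5}$$

*(c) With outcome rewards, the right side of (4) is $\mathrm{Var}(\theta^{\rm own})$. Moreover, if $|\lambda|\max_j|g_j|<1$ and $\Pi_\lambda=\prod_e(1+\lambda y_e)^{-1}$, then*

$$\mathbb E\,(1+\lambda\theta^{\rm own})^{-N}=\frac{\mathbb E\big[(1+\lambda\theta)^{-N}\,\Pi_\lambda\big]}{\mathbb E\,\Pi_\lambda}. \tag{6}$$

Appendix A.5 gives the proof. Expanding (6) in $\lambda$ expresses every own-row moment through the joint law of a reassigned member's estimate and row.

Equation (5) gives $|\rho_x-c_x|\le1/(n_x+1)$. A frequently visited state whose visits are spread evenly over $k$ time indices therefore keeps about $1/k$ of its contribution. With outcome rewards, the variance loss is strict whenever a state with a nonzero residual can be reached at two different times.

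## 4 Where the Ordering Fails

Convex order requires equal means, so we first compute the shift in the mean. We then give one family of datasets on which the variances reverse.

### 4.1 Rewards on cycles shift the mean

Let $P$ be one member's transition matrix and $G=(I-P)^{-1}$, with $G(\partial,\cdot)=0$.

**Proposition 4.1 (Exact mean shift).** *If $\mathbb EG(x,x)<\infty$ for all $x$, then for arbitrary rewards*

$$\mathbb E\theta^{\rm own}-\mathbb E\theta^{\rm whole}=\frac1N\sum_er_e\,\mathbb E\big[\omega_eG(e^+,e^-)\big].$$

See Appendix A.6 for the proof. The coefficient of $r_e$ is positive exactly when $e$ lies on a directed cycle. Positive rewards on cycles therefore make reassignment lower the ensemble's center.

### 4.2 Reassignment can widen the ensemble without bound

**Proposition 4.2 (Unbounded reversals).** *The ratio $\mathrm{Var}(\theta^{\rm whole})/\mathrm{Var}(\theta^{\rm own})$ is unbounded if the setting of Theorem 3.1 is changed to allow any one of the following: (a) running rewards; (b) any fixed discount $\gamma\in[4/7,1)$; (c) transition counts that violate (1).*

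*Proof.* Take four episodes. One terminates immediately. The other three pass through $x_1,\dots,x_L$ and then terminate, and one of these takes a self-loop at each $x_l$. The weights $q_0$ of entering $x_1$ and $q_l$ of moving on from $x_l$ are independent $\mathrm{Beta}(3,1)$ variables. They satisfy

$$\mathbb Eq=\tfrac34,\quad\mathbb Eq^2=\tfrac35,\quad\mathrm{Var}(q)=\tfrac3{80},\quad\mathbb Eq^{-1}=\tfrac32,\quad\mathrm{Var}(q^{-1})=\tfrac34.$$

We bound the whole-row variance below by $\mathrm{Var}(\mathbb E[\theta^{\rm whole}\mid q_0])$. The incoming value at $x_1$ is independent of $q_0$ and has mean $\hat V(x_1)$.

(a) Give reward $1$ to each transition out of an $x_l$, reward $3L/2$ to the immediate exit, and zero otherwise. Then

$$\theta^{\rm own}=\tfrac32L+q_0\sum_{l=1}^L\big(q_l^{-1}-\tfrac32\big),$$

which has variance $9L/20$. Since $\hat V(x_1)=4L/3$, the whole-row variance is at least $\frac3{80}(L/6)^2$. The ratio is at least $L/432$.

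(b) Give the long episodes outcome $1$ and the short one outcome $0$, and multiply continuation values by $\gamma$. Put $\epsilon=(1-\gamma)/\gamma\le3/4$ and $h(q)=q^2/(q+\epsilon)^2$. Then $(\theta^{\rm own})^2=q_0^2\prod_{l=1}^Lh(q_l)$, so

$$\mathrm{Var}(\theta^{\rm own})\le\tfrac35\big(\mathbb Eh(q)\big)^L,\qquad\mathrm{Var}(\theta^{\rm whole})\ge\tfrac3{80}\,h(3/4)^L.$$

The function $h$ is convex on $[0,\epsilon/2]$ and strictly concave afterward. Its tangent at $3/4$ has intercept $h(3/4)\,(3/4-\epsilon)/(3/4+\epsilon)\ge0=h(0)$, so the tangent lies above $h$ on $[0,1]$. Hence $\mathbb Eh(q)<h(3/4)$, and the ratio grows exponentially in $L$.

(c) Take a rational $\gamma$ in (b) and remove the discount. Route each nonterminal transition through a new state with $k$ logged transitions. Of these, $\gamma k$ lead to the original successor and the rest terminate with reward zero. The whole-row lower bound is unchanged. As $k\to\infty$, the own-row estimate converges boundedly in probability to that of (b). □

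## 5 Discussion and Limitations

**Implications for practice.** In the setting of Theorem 3.1, a fixed error in the member index leaves each estimate's expectation unchanged and can only reduce expected spread. Checking the ensemble's center will not detect it. The loss under fresh reassignment depends on how widely each state's visits are dispersed in time, so no correction based on episode length alone works for all datasets.

**Limitations.** Our results concern exact tabular fits with exponential weights on transitions. The neural experiments of Anonymous (2026) use discounting, off-policy data, and episode resampling, and fall outside this setting. Fresh permutations are covered only in the population limit. For noncommuting fixed assignments we prove conservation but not the ordering. Convex order controls tail averages rather than individual percentiles, so it does not order interval coverage. Finally, (4) and (6) locate the missing uncertainty but offer no computational saving, since $B_N$ can be sampled directly.

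## 6 Conclusion

For on-policy episode outcomes, the narrowing caused by whole-row reassignment is an exact property of each dataset. It follows from the balance of transition counts and holds with arbitrary cycles. The removed variance reappears in the ensemble mean or in covariances with the target rows. Outside this setting, even the direction of the effect requires a separate argument.

## References

Anonymous. Preserving every target row does not preserve propagated uncertainty in recursive fitted evaluation. Submitted to ICLR 2027, 2026.

M. Borzechowski, S. Haslebacher, H. P. Hoang, P. Schnider, and S. Weber. Splitting sandwiches unevenly via unique sink orientations and rainbow arrangements. *SoCG*, 2026.

J.-F. Chamayou and G. Letac. A transient random walk on stochastic matrices with Dirichlet distributions. *Annals of Probability*, 22, 1994.

D. M. Cifarelli and E. Regazzini. Distribution functions of means of a Dirichlet process. *Annals of Statistics*, 18, 1990.

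M. Denuit, J. Dhaene, and C. Ribas. Does positive dependence between individual risks increase stop-loss premiums? *Insurance: Mathematics and Economics*, 28, 2001.

J. D. Esary, F. Proschan, and D. W. Walkup. Association of random variables, with applications. *Annals of Mathematical Statistics*, 38, 1967.

B. Gärtner, W. D. Morris, and L. Rüst. Unique sink orientations of grids. *Algorithmica*, 51, 2008.

S. K. S. Ghasemipour, S. S. Gu, and O. Nachum. Why so pessimistic? Estimating uncertainties for offline RL through ensembles, and why their independence matters. *NeurIPS*, 2022.

B. Hao, X. Ji, Y. Duan, H. Lu, C. Szepesvári, and M. Wang. Bootstrapping fitted Q-evaluation for off-policy inference. *ICML*, 2021.

G. Letac and M. Piccioni. Dirichlet curves, convex order and Cauchy distribution. *Bernoulli*, 24, 2018.

C. E. Luis, A. G. Bottero, J. Vinogradska, F. Berkenkamp, and J. Peters. Value-distributional model-based reinforcement learning. *JMLR*, 2024. arXiv:2308.06590.

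E. Lukacs. A characterization of the gamma distribution. *Annals of Mathematical Statistics*, 26, 1955.

V.-L. Nguyen. A note about domination and monotonicity in disordered systems. arXiv preprint, 2016.

B. O'Donoghue, I. Osband, R. Munos, and V. Mnih. The uncertainty Bellman equation and exploration. *ICML*, 2018.

D. B. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 9, 1981.

C. Sabot. Random walks in random Dirichlet environment are transient in dimension $d\ge3$. *Probability Theory and Related Fields*, 151, 2011.

C. Sabot and L. Tournier. Reversed Dirichlet environment and directional transience of random walks in Dirichlet environment. *Annales de l'IHP Probabilités et Statistiques*, 47, 2011.

W. Steiger and J. Zhao. Generalized ham-sandwich cuts. *Discrete & Computational Geometry*, 44, 2010.

## A Positive Dependence, Dirichlet Networks, and Proofs

A random vector is *associated* if any two bounded increasing functions of it have nonnegative covariance. We use four facts from Esary et al. (1967). Continuous test functions suffice. Independent variables are associated. Independent associated vectors are jointly associated. Increasing images of associated vectors are associated.

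Gamma variables have unit scale. Independent gamma variables have a gamma sum that is independent of their Dirichlet proportions. A Dirichlet coordinate with parameter zero is zero, and merging coordinates adds their parameters.

### A.1 A one-sided Lukacs theorem

**Lemma A.1 (Positive dependence gives Dirichlet domination).** *Let $H$ be a random probability vector on a finite set, and let $\Gamma\sim\mathrm{Gamma}(a)$ be independent of $H$. Suppose that $\Gamma H$ is associated. If $D\sim\mathrm{Dir}(a\,\mathbb EH)$, then $g\cdot H\le_{\rm cx}g\cdot D$ for every real vector $g$.*

*Proof.* Discard coordinates of mean zero, and assume that at least two remain. Define

$$J(g)=\mathbb E|g\cdot H|-\mathbb E|g\cdot D|.$$

It suffices to prove $J\le0$. Applied to $g-c\mathbf 1$ for all $c$, this inequality and equality of means characterize convex order.

*An extremal violation.* The function $J$ is continuous and positively homogeneous. It vanishes unless $g$ has entries of both signs. Write $\mathrm{osc}(g)=\max g-\min g$, and let $J^*$ be the maximum of $J$ on the compact set

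$$\{g:\mathrm{osc}(g)=1,\ \min g\le0\le\max g\}.$$

Then $J^*\ge0$, and $J(g)\le J^*\mathrm{osc}(g)$ for every $g$. Suppose $J^*>0$, and split a maximizer into its positive and negative parts, $g=u-v$. Both parts are nonzero, their supports are disjoint, and

$$\mathrm{osc}(u)+\mathrm{osc}(v)=\max u+\max v=1.$$

*Decoupling the parts.* Take $D$ independent of $\Gamma$. Put $W=\Gamma H$ and $\tilde W=\Gamma D$, and let primes denote independent copies. For nonnegative $X$ and $Y$,

$$\mathbb E|X-Y|=\mathbb EX+\mathbb EY-2\int_0^\infty\Pr(X>t,\,Y>t)\,dt.$$

Since $W$ is associated and $\tilde W$ has independent coordinates,

$$a\,\mathbb E|g\cdot H|\le\mathbb E|u\cdot W-v\cdot W'|,\qquad a\,\mathbb E|g\cdot D|=\mathbb E|u\cdot\tilde W-v\cdot\tilde W'|.$$

*Replacing one part at a time.* For a constant $y$, conditioning on $\Gamma$ gives

$$\mathbb E|u\cdot W-y|-\mathbb E|u\cdot\tilde W-y|=\mathbb EJ(\Gamma u-y\mathbf 1),$$

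and likewise for $v$. Replace $W$ by $\tilde W$ and then $W'$ by $\tilde W'$ to obtain

$$aJ^*\le\mathbb EJ(\Gamma u-Y_1\mathbf 1)+\mathbb EJ(\Gamma v-Y_2\mathbf 1),$$

where $Y_1\overset d=v\cdot W$ and $Y_2\overset d=u\cdot\tilde W$ are independent of $\Gamma$.

The first term is at most $aJ^*\max u$. The second integrand is at most $\Gamma J^*\max v$, and it vanishes on the event $\{\Gamma\max v\le Y_2\}$. This event has positive probability because $Y_2>0$ almost surely. The second term is therefore strictly less than $aJ^*\max v$. We obtain $aJ^*<aJ^*$, a contradiction. □

### A.2 Values are associated despite cycles

A *network* is a finite directed multigraph with a sink $\partial$ that has no outgoing edges and is reachable from every vertex. Edges into $\partial$ are *exits*. An *environment* $\omega$ gives each other vertex a strictly positive probability vector on its outgoing edges. Let $H_x(e)$ be the probability, given $\omega$, that the walk from $x$ leaves through exit $e$.

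**Lemma A.2 (Association of values).** *If the environment is independent across vertices, then $(g\cdot H_x)_x$ is associated for every vector $g$ of exit payoffs.*

*Proof.* Extend $g$ by zero to the other edges and fix $z\in(0,1)$. Set

$$F_x(v)=\sum_{e^-=x}\omega_e\big(g_e+zv(e^+)\big),\qquad v(\partial)=0.$$

Let $f$ be the fixed point of $F=(F_x)_x$. It converges almost surely to $(g\cdot H_x)_x$ as $z\uparrow1$, so it suffices to show that $f$ is associated.

Draw independent copies $F_{x,1},\dots,F_{x,m}$ of each $F_x$ and condition on them. For an index vector $k=(k_x)$ with entries in $\{1,\dots,m\}$, let $f^k$ be the fixed point of $(F_{x,k_x})_x$. Let $u^k$ be the fixed point of the map whose $x$th coordinate is the $k_x$th smallest of $F_{x,1}(v),\dots,F_{x,m}(v)$. All these maps are increasing $z$-contractions in the maximum norm. Their fixed points are therefore unique, and $u^k$ is increasing in $k$. For every vector $v$, uniqueness gives

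$$\#\{k:f^k=v\}=\prod_x\#\{l:F_{x,l}(v)=v(x)\}=\#\{k:u^k=v\}.$$

For a uniform index vector $K$, the conditional laws of $f^K$ and $u^K$ thus agree. The latter is an increasing function of independent variables, so both are associated.

Let $K'$ be an independent copy of $K$. Removing the conditioning gives, for bounded increasing $\varphi$ and $\psi$,

$$\mathbb E[\varphi(f)\psi(f)]\ge\mathbb E[\varphi(f^K)\psi(f^{K'})].$$

Given that $K_x\ne K'_x$ for every $x$, the vectors on the right are independent copies of $f$. This event has probability tending to one as $m\to\infty$. □

### A.3 Networks with several sources

Give the edges parameters $\alpha_e>0$. A *Dirichlet environment* draws each vertex's probability vector independently from the Dirichlet law with its outgoing parameters. The *divergence* at $x$ is $a_x=\sum_{e^-=x}\alpha_e-\sum_{e^+=x}\alpha_e$. We use the following published result.

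**Time-reversal lemma (Sabot, 2011; Sabot & Tournier, 2011).** *On a finite strongly connected directed graph with zero divergence everywhere, let $\omega$ be a Dirichlet environment with stationary distribution $\pi$. Then $\check\omega_e=\pi(e^-)\omega_e/\pi(e^+)$ is a Dirichlet environment on the reversed graph, with the same edge parameters.*

Loops and parallel edges are covered by subdividing edges.

**Theorem A.3 (Exit law from one source).** *Consider a Dirichlet environment on a network with $a_x\ge0$ for all $x\ne\partial$.*

*(i) Let $\Gamma_x\sim\mathrm{Gamma}(a_x)$, for $a_x>0$, be independent of one another and of the environment. Then $\sum_x\Gamma_xH_x$ has independent $\mathrm{Gamma}(\alpha_e)$ coordinates.*

*(ii) If $0<a\le a_x$ and $D\sim\mathrm{Dir}(a\,\mathbb EH_x)$, then $g\cdot H_x\le_{\rm cx}g\cdot D$ for every $g$.*

*Proof.* For each $x$ with $a_x>0$, add an edge $\iota_x$ from $\partial$ to $x$ with parameter $a_x$. The enlarged graph has zero divergence. It is also strongly connected: the set of vertices unreachable from $\partial$ has no inflow, hence no outflow, and so is empty because every vertex reaches $\partial$. Extend $\omega$ by an independent Dirichlet vector at $\partial$, and let $\check\omega$ be the reversal.

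Take an independent $\Gamma\sim\mathrm{Gamma}(\sum_xa_x)$. The variables $\Gamma_x=\Gamma\omega_{\iota_x}$ have the joint law specified in (i). By the reversal lemma, the variables $O_e=\Gamma\check\omega_e$, indexed by exits, are independent $\mathrm{Gamma}(\alpha_e)$ variables. They are also independent of the reversed environment away from $\partial$.

Let $f_x(y)$ be the probability that the reversed walk from $y$ first reaches $\partial$ through $\iota_x$. The products of $\omega$ and $\check\omega$ along any closed path agree. Summing over excursions from $\partial$ that begin with $\iota_x$ and end with $e$ gives

$$\Gamma_xH_x(e)=O_e\,f_x(e^-). \tag{7}$$

Since $\sum_xf_x=1$, summing (7) over $x$ proves (i).

For (ii), Lemma A.2 applied to the reversed network shows that $(f_x(y))_y$ is associated. The right side of (7) is increasing in the nonnegative associated vector $(O,f_x)$, so $\Gamma_xH_x$ is associated. If $a<a_x$, multiply by an independent $\mathrm{Beta}(a,a_x-a)$ variable. This preserves association and changes the gamma shape to $a$. Lemma A.1 completes the proof. □

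### A.4 Assignment rules as networks

*Proof of Theorem 3.1.* *Fixed assignments.* Form a network with vertices $(x,b)$ and one sink. For every transition $e$ and member $b$, include an edge of parameter one from $(e^-,b)$ to $(e^+,\sigma_e(b))$, or to the sink if $e$ is terminal. Equation (2) is value iteration in a Dirichlet environment on this network. Every vertex reaches the sink by following an episode, so the iteration converges.

Because each $\sigma_e$ is a bijection, $(x,b)$ has $m_x$ incoming edges. By (1), the divergence is $N$ at each $(o,b)$ and zero elsewhere. Let $H_b(j)$ be the probability that the walk from $(o,b)$ exits through some copy of episode $j$'s last transition. Then $\theta_b=g\cdot H_b$, and Theorem A.3(i) gives

$$\sum_b\Gamma_bH_b\overset d=(O_1,\dots,O_N), \tag{8}$$

where the $\Gamma_b$ are i.i.d. $\mathrm{Gamma}(N)$ and the $O_j$ are i.i.d. $\mathrm{Gamma}(M)$. Taking $M=1$ and normalizing proves $\theta^{\rm own}\overset d=B_N$.

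Suppose the $\sigma_e$ commute. Distinct orbits of the group they generate do not interact, so we may assume that there is one orbit. Each map $(x,b)\mapsto(x,\sigma_e(b))$ is a network automorphism preserving transition labels. Hence $\mathbb EH_b$ does not depend on $b$, and taking means in (8) shows that it is uniform. Theorem A.3(ii) now gives $\theta_b\le_{\rm cx}B_N$.

By Lemma A.2, $\Pr(\min_b\theta_b>c)\ge\prod_b\Pr(\theta_b>c)$ for all $c$. Making the estimates independent therefore cannot raise their expected minimum. Neither can then replacing each by a copy of $B_N$, since the minimum is concave in each argument. Negating the outcomes gives the claim about the maximum.

*Whole-row reassignment.* Let $(\omega_t)_{t\ge0}$ be independent sets of normalized weights, indexed backward from the final update. Let $P_t$ be their transition matrices, and put

$$Z_t=P_0\cdots P_{t-1},\qquad\Delta_t(x)=\sum_{e^-=x}\omega_{t,e}\,\delta_e,$$

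with $Z_0=I$. The depth-$T$ value function has the law of $\hat V+\sum_{t<T}Z_t\Delta_t-Z_T\hat V$. The entries of $Z_t$ lie in $[0,1]$, and $\mathbb EZ_t=\hat P^t$ decays geometrically. This expression therefore converges in $L^2$ to

$$V=\hat V+\sum_{t\ge0}Z_t\Delta_t, \tag{9}$$

whose law is invariant under a fresh update. Multiplying the balance equation (1) by $(I-\hat P)^{-1}$ also gives

$$\sum_tp_t(x)=n_x/N. \tag{10}$$

Now form the unrolled network on vertices $(x,t)$, $0\le t<T$. Each transition gives an edge of parameter one from $(e^-,t)$ to $(e^+,t+1)$. The edge is instead an exit with payoff $r_e$ if $e$ is terminal or $t=T-1$. For outcome rewards, the values in layer zero have the depth-$T$ whole-row law. Divergences are $n_x$ in layer zero and $N\mathbf 1\{x=o\}$ in later layers.

Apply Theorem A.3(ii) at $(o,0)$ with $a=n_o$. By (10), the mean probability of exiting through a copy of any given terminal transition tends to $1/N$ as $T\to\infty$. All values are bounded, so the limit gives $\theta^{\rm whole}\le_{\rm cx}B_{n_o}$. The inequality $B_{n_o}\le_{\rm cx}B_N$ is Theorem A.3(ii) for a single vertex with $N$ exits of parameter $n_o/N$.

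*Coordinatewise reassignment.* The marginal laws at the states evolve autonomously. Coupling two runs with common weights shows that their vector $d_t$ of marginal Wasserstein-1 distances satisfies $d_{t+1}\le\hat Pd_t$. The marginals therefore converge.

For an associated pair $(X,Y)$, the identity

$$\mathbb E(X+Y-c)_+=\int_{\mathbb R}\Pr(X>t,\,Y>c-t)\,dt$$

shows that making the pair independent lowers its sum in convex order. Iterating gives the same conclusion for any associated sum. The whole-row targets at depth $T$ are associated, by Lemma A.2 on the unrolled network. Conditional on the next weights, making these targets independent thus lowers each fitted value in convex order. By induction on $T$, replacing them with coordinatewise targets lowers it further. Letting $T\to\infty$ proves (b). □

*Proof of Theorem 3.2.* Equation (8) does not require commutativity. Its inner product with $g-\bar g\mathbf 1$ is

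$$\sum_b\Gamma_b(\theta_b-\bar g)\overset d=\sum_jO_j(g_j-\bar g).$$

First moments give $\mathbb E\bar\theta=\bar g$. Second moments give $N^2M^2S+NM(S+C)=NMs^2$, which is (3).

For a commuting assignment, Theorem 3.1 gives $S+C\le s^2/(N+1)$. Combining this with (3) yields

$$S\ge\frac{s^2}{M(N+1)},\qquad C\le\frac{(M-1)s^2}{M(N+1)}.$$

Own-row members are independent and attain both bounds. □

### A.5 Exact population identities

*Proof of Theorem 3.3.* The residuals leaving each state sum to zero. Hence $\Delta_t(x)$ is centered, with variance

$$\tau_x=\frac{1}{n_x(n_x+1)}\sum_{e^-=x}\delta_e^2.$$

It is independent of the weights at other states and of $\omega_0,\dots,\omega_{t-1}$. The terms of (9) are therefore centered and orthogonal, which gives $\mathbb EV=\hat V$ and

$$\mathrm{Cov}\big(V(u),V(u')\big)=\sum_{t,x}\mathbb E\big[Z_t(u,x)Z_t(u',x)\big]\tau_x\ge0. \tag{11}$$

*(a)* Let $V'$ be the fit to the targets $y_e$ with fresh exponential weights $w_e$, and put $w_x=\sum_{e^-=x}w_e$. Summing the normal equations gives

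$$\sum_xw_xV'(x)=\sum_ew_ey_e. \tag{12}$$

On the right, the weights are independent of $V$. On the left, the $w_x$ are independent $\mathrm{Gamma}(n_x)$ variables. They are independent of $V'$, which uses only normalized weights. Also $V'\overset d=V$.

Put $U=V-\hat V$, subtract $\sum_xw_x\hat V(x)$ from (12), and take second moments:

$$\mathbb E\Big(\sum_xn_xU(x)\Big)^2+\sum_xn_x\mathbb EU(x)^2=\mathbb E\Big(\sum_xm_xU(x)\Big)^2+\sum_xm_x\mathbb EU(x)^2+\sum_e\delta_e^2.$$

Substituting (1) leaves

$$N(N+1)\,\mathrm{Var}(\theta)+2N\sum_xm_x\mathrm{Cov}\big(\theta,V(x)\big)=\sum_e\delta_e^2,$$

which is (4).

*(b)* Equation (11) gives the identity in (5), with

$$\rho_x=\frac{N(N+1)}{n_x(n_x+1)}\sum_t\mathbb EZ_t(o,x)^2.$$

For $t\ge1$, the variable $Z_t(o,x)$ is the probability of a set of exits in the depth-$t$ unrolled network. Theorem A.3(ii) with $a=N$ bounds it in convex order by $\mathrm{Beta}(Np_t(x),N-Np_t(x))$. Together with Jensen's inequality, this gives

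$$p_t(x)^2\le\mathbb EZ_t(o,x)^2\le\frac{p_t(x)\,(Np_t(x)+1)}{N+1}.$$

These bounds also hold at $t=0$. Summing them and using (10) proves (5).

*(c)* For outcome rewards, (10) gives $\hat V(o)=\bar g$. Since $\hat V(x)$ is the average of its unweighted targets, (1) gives

$$\sum_e\delta_e^2=\sum_e\big(r_e+\hat V(e^+)\big)^2-\sum_xn_x\hat V(x)^2=\sum_jg_j^2-N\bar g^2=Ns^2.$$

This proves the first claim. All values and targets are bounded by $\max_j|g_j|$. Taking Laplace transforms in (12) therefore gives

$$\mathbb E\prod_x\big(1+\lambda V(x)\big)^{-n_x}=\mathbb E\,\Pi_\lambda.$$

By (1), the product on the left equals $(1+\lambda\theta)^{-N}\,\Pi_\lambda\prod_j(1+\lambda g_j)$. Finally, $\prod_j(1+\lambda g_j)^{-1}=\mathbb E(1+\lambda B_N)^{-N}$, because both sides are the Laplace transform of $\sum_jw_jg_j$ for independent exponential $w_j$. This proves (6). □

### A.6 The mean shift

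*Proof of Proposition 4.1.* For $z\in(0,1)$, let $V_z$ be the own-row value function with discount $z$. Put $G_z=(I-zP)^{-1}$ and $y_e=r_e+zV_z(e^+)$. Differentiating the Bellman equation gives

$$w_e\,\partial_{w_e}y_e=z\,\omega_eG_z(e^+,e^-)\big(y_e-V_z(e^-)\big).$$

This quantity and $y_e$ are bounded. Integration by parts against the exponential density gives $\mathbb E[(w_e-1)y_e]=\mathbb E[w_e\,\partial_{w_e}y_e]$.

Sum over $e$. On the left, use $\sum_ew_ey_e=\sum_xw_xV_z(x)$, the independence of $w_x$ and $\omega$, and (1). On the right, use $zPG_z=zG_zP=G_z-I$. The result is

$$N\,\mathbb EV_z(o)-\sum_er_e=z\sum_er_e\,\mathbb E\big[\omega_eG_z(e^+,e^-)\big]-(1-z)\sum_x\mathbb E\big[\big(m_x+G_z(x,x)-1\big)V_z(x)\big].$$

As $z\uparrow1$, the variables $(1-z)G_z(x,x)$ lie in $[0,1]$ and tend to zero almost surely. Each $|V_z(x)|$ is at most the integrable variable $\max_e|r_e|\sum_uG(u,u)$. Dominated convergence removes the last sum and passes the other terms to their limits. By (9) and (10), $\sum_er_e=N\hat V(o)=N\,\mathbb E\theta^{\rm whole}$, which completes the proof. □
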